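# Tight Bounds on the Value of Adaptivity in Electric Vehicle Charging with Poisson Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A charging service provider that pays a demand charge can fix a charging profile for each customer type in advance (a *menu*), or it can adapt to the arrivals. We determine, up to universal constants, the worst-case ratio between the two optimal expected costs in the model of Chen, He, and Zhou (2024), which has $T$ periods and independent Poisson arrivals. With unlimited chargers and a constant energy price, the ratio is
$$\Theta\!\left(\frac{(\log\log T)^2}{\log\log\log T}\right).$$
An explicit exponential cone program attains this order even against a clairvoyant. For every fixed $\epsilon>0$, the lower bound persists when each vehicle's plan may be revised $\exp((\log T)^{1-\epsilon})$ times. When, in addition, the charging speed limit does not bind, we find the order of the ratio for every number of revisions. If energy prices may vary by a factor $\rho$, the ratio for menus gains an additive term of order $\min\{\rho,\log T/\log\log T\}$. With limited chargers and a constant energy price, its worst case over all station sizes is $\Theta(\log T)$.

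*Key words:* stochastic programming, adaptivity gap, exponential cone programming, electric vehicle, demand charge

## 1. Introduction

Demand charges bill an electric vehicle (EV) charging station for its highest load in a billing horizon. One unlucky coincidence of customers can therefore set a large part of the bill. A provider can try to prevent such coincidences by rescheduling vehicles as new ones arrive. It can also use a menu, which is computed once, needs no coordination between chargers, and tells each customer on arrival how the vehicle will be charged.

Chen et al. (2024) formulate the choice of a menu as a stochastic program and approximate it by exponential cone programs (ECPs). For unlimited chargers, they bound the additive loss of their ECP relative to the best menu. Their comparison with adaptive policies is numerical: on six-period instances, re-solving the ECP in every period saves less than 7%. This leaves open how much is lost by using a menu at all.

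In this paper, we answer that question up to universal constants. Our contributions are as follows.

- For unlimited chargers, we give an ECP whose menu has expected peak within a factor $O((\log\log L)^2/\log\log\log L)$ of a clairvoyant's, where $L$ is the longest stay (Theorem 1). The horizon, arrival rates, charging requirements, and speed limit are arbitrary.
- We prove a matching lower bound against a nonanticipative policy. More generally, suppose that chargers are unlimited, the energy price is constant, and the speed limit does not bind. If each plan may be revised $r$ times, the worst-case loss has order $(\log n)^2/\log\log n$ for large $n=\log T/\log(r+2)$, and is bounded for bounded $n$ (Theorem 2). A bounded loss therefore requires $T^{\Omega(1)}$ revisions.
- For unlimited chargers, we determine the joint dependence of the loss of menus on $T$ and on the spread of energy prices (Theorem 3).
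- For limited chargers and a constant energy price, we show that the worst-case loss of menus over all station sizes is $\Theta(\log T)$ (Theorem 4).

The loss in Theorem 1 is far below the factor $\log m/\log\log m$ that nonadaptive policies lose in general load balancing on $m$ resources. The reason is that Poisson customers repeat. If a demanding customer is fairly likely in some window, then so are several copies of that customer, and even a clairvoyant pays for those. The remaining loss comes from moderately demanding customers spread over $\log L$ scales of stay length. They cost a factor $\log\log L/\log\log\log L$ at each of $\log\log L$ levels of rarity.

We review the literature in §2 and state the model in §3. We analyze the ECP in §4, limited revisions in §5, and varying prices and limited chargers in §6. We conclude in §7. Proofs not given in the main text are in Appendix A.

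## 2. Literature Review

Our paper relates to stochastic load balancing. Gupta et al. (2021) exhibit an adaptivity gap of $\Omega(\log m/\log\log m)$ on $m$ machines, and Eberle et al. (2023) prove a matching upper bound for general configurations of resources. Hajiaghayi et al. (2005) obtain polylogarithmic guarantees for oblivious routing with random demands.

The closest work in technique is Gupta et al. (2022). They select intervals with random sizes and approximate the best *nonadaptive* selection within $O(\log\log m)$. We borrow their idea of doubly exponential classes, but our benchmark is a clairvoyant who reshapes every profile. We also use the effective bandwidths and the separate treatment of exceptionally large jobs from Kleinberg et al. (2000).

Our paper also relates to deadline scheduling. Yao et al. (1995) introduce speed scaling and the average-rate policy. Bansal et al. (2007) give an $e$-competitive online algorithm for the maximum speed. Nakahira et al. (2023) characterize the distributed policies that minimize load variance under Poisson arrivals and compare them with centralized policies in that metric. Our Lemma 1 uses the division into tight and loose jobs and the cut condition familiar from machine minimization (Chen et al. 2018).

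Finally, a little adaptivity is known to go a long way in stochastic makespan scheduling (Sagnol and Schmidt genannt Waldschmidt 2021) and in network revenue management (Bumpensanti and Wang 2020). Theorem 2 shows that demand charges behave differently. We are not aware of an earlier tight adaptivity gap for the charging model.

**Notation.** We write $[N]=\{1,\dots,N\}$ and $a^+=\max\{a,0\}$. An interval is a set of consecutive integers. Constants in $O$, $\Omega$, and $\Theta$ are universal unless stated otherwise. Define the increasing function
$$\Lambda(n)=\frac{\ln^2(n+16)}{\ln\ln(n+16)},\qquad n\ge0 .$$

## 3. A Stochastic Programming Model and Its Adaptive Benchmarks

We use the model of Chen et al. (2024), with energy rescaled so that the charging efficiency is one. Let $T\ge16$.

**EV arrivals.** Type $v\in[V]$ has a window $\mathcal T_v=\{s_v,\dots,\tau_v\}\subseteq[T]$ of length $\ell_v$ and a requirement $u_v\le K\ell_v$, where $K$ is the speed limit. Its average rate is $h_v=u_v/\ell_v$, and $L=\max_v\ell_v$. The numbers of arrivals of the types are independent Poisson variables with means $\lambda_v>0$.

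A vehicle occupies one of $C$ chargers throughout its window and is lost if none is free. Let $\tilde z_v$ be the number of admitted vehicles of type $v$. Except in §6.2, we take $C=\infty$ and discard types with $u_v=0$.

**Decisions and total cost.** A menu is an element $\boldsymbol x$ of $\mathcal X=\prod_v\mathcal X_v$. The set $\mathcal X_v$ consists of the profiles supported on $\mathcal T_v$ with $0\le x_{v,t}\le K$ and $\sum_tx_{v,t}=u_v$. The load, peak, and cost are
$$f_t(\boldsymbol x,\boldsymbol z)=\sum_vx_{v,t}z_v,\qquad P(\boldsymbol x,\boldsymbol z)=\max_tf_t(\boldsymbol x,\boldsymbol z),\qquad c(\boldsymbol x,\boldsymbol z)=dP(\boldsymbol x,\boldsymbol z)+\sum_te_tf_t(\boldsymbol x,\boldsymbol z),$$
where $d>0$ and $e_t\ge0$. Prices have *spread at most* $\rho\ge1$ if $\max_te_t\le\rho\min_te_t$.

**Benchmarks.** An adaptive policy chooses each vehicle's charge in period $t$ using the arrivals up to and including $t$. A policy with $r$ *revisions* gives each vehicle a plan in $\mathcal X_v$ on arrival and changes the unexecuted part of that plan at most $r$ times. Plans and revision times may depend on all arrivals so far.

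Let $\pi^A$, $\pi^{(r)}$, and $\pi^*$ be the optimal expected costs of adaptive policies, policies with $r$ revisions, and menus. Let $\pi^W=\mathbb E\min_{\boldsymbol x\in\mathcal X}c(\boldsymbol x,\tilde{\boldsymbol z})$ be the clairvoyant (wait-and-see) cost. Averaging the profiles of vehicles of the same type leaves the loads unchanged, so
$$\pi^W\le\pi^A\le\pi^{(r)}\le\pi^* .$$
We also write $P^*(\boldsymbol z)=\min_{\boldsymbol x\in\mathcal X}P(\boldsymbol x,\boldsymbol z)$ and $\omega=\mathbb EP^*(\tilde{\boldsymbol z})$.

**Known facts.** The *demand* of an interval is the total requirement of the vehicles whose windows it contains. The speed limit is *nonbinding* if $K\ge\max_vu_v$. In that case we use two results.

- (F1) Given a capacity for each period, earliest-deadline-first charging meets all deadlines if every interval has total capacity at least its demand. Thus $P^*$ is the largest ratio of an interval's demand to its length (see Horn 1974).
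- (F2) An online algorithm meets all deadlines with peak at most $eP^*(\boldsymbol z)$ for every $\boldsymbol z$ (Bansal et al. 2007). This continuous-time result applies because vehicles arrive only at the starts of periods.

Like Chen et al. (2024), we use the following consequence of Jensen's inequality:
$$\mathbb E\max_iY_i\le\mu\ln\sum_i\mathbb Ee^{Y_i/\mu},\qquad\mu>0.\tag{1}$$

## 4. An Exponential Cone Program for the Uncapacitated Case

### 4.1. Formulation

We minimize the largest mean load, cap each profile at twice its average rate, and add an entropy term:
$$\begin{aligned}\min_{\boldsymbol x\in\mathcal X,\ \gamma}\quad&\gamma+\frac1T\sum_v\lambda_v\sum_{t\in\mathcal T_v}x_{v,t}\ln\frac{x_{v,t}}{h_v}\\ \text{s.t.}\quad&f_t(\boldsymbol x,\boldsymbol\lambda)\le\gamma\quad\forall t,\qquad x_{v,t}\le2h_v\quad\forall v,t.\end{aligned}\tag{ECP-A}$$
The inequality $x\ln(x/h)\le\zeta$ is the exponential cone constraint $h\ge xe^{-\zeta/x}$. Hence ECP-A is an ECP of size $O(T+\sum_v\ell_v)$.

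**Theorem 1.** *Let $C=\infty$, and let $\boldsymbol x^E$ be an optimal menu of ECP-A. Then*
$$\mathbb EP(\boldsymbol x^E,\tilde{\boldsymbol z})\le O(\Lambda(\ln L))\,\omega .$$
*If prices have spread at most $\rho$, then $\mathbb Ec(\boldsymbol x^E,\tilde{\boldsymbol z})\le\max\{\rho,O(\Lambda(\ln L))\}\,\pi^W$.*

The second assertion follows from the first, because the energy charges of any two schedules differ by a factor of at most $\rho$.

Call a menu *aligned* if there are numbers $\nu_1,\dots,\nu_T$ such that $x_{v,t}\ge x_{v,t'}$ whenever $t,t'\in\mathcal T_v$ and $\nu_t\le\nu_{t'}$. In an aligned menu, all types rank the periods in the same order.

**Lemma 1.** *The menu $\boldsymbol x^E$ is aligned, and $f_t(\boldsymbol x^E,\boldsymbol\lambda)\le6\omega$ for all $t$.*

*Proof.* Let $\boldsymbol y(\boldsymbol z)$ attain $P^*(\boldsymbol z)$, and set $x^0_{v,t}=\mathbb E[\tilde z_vy_{v,t}(\tilde{\boldsymbol z})]/\lambda_v$. By convexity $\boldsymbol x^0\in\mathcal X$, and its mean loads are at most $\omega$. Types with $2h_v\ge K$ already satisfy the cap, so we keep their profiles.

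We claim that the other types fit under their caps with mean loads at most $4\omega$. By the max-flow min-cut theorem, it suffices to check that, for every $A\subseteq[T]$,
$$\sum_v\lambda_v\big(u_v-2h_v|\mathcal T_v\setminus A|\big)^+\le4\omega|A|.$$
A term is positive only if more than half of its window lies in $A$. Let $U$ be the union of these windows. A minimal subcover of $U$ covers each period at most twice, so $|U|\le4|A|$. The left side is at most $\sum_{t\in U}f_t(\boldsymbol x^0,\boldsymbol\lambda)\le\omega|U|$, which proves the claim.

Thus $\gamma=5\omega$ is feasible. The entropy term is nonnegative by Jensen's inequality, and it is at most $(\ln2)\sum_v\lambda_vu_v/T\le\omega$. The optimal $\gamma$ is therefore at most $6\omega$.

The load constraints satisfy Slater's condition, so they have Lagrange multipliers $\nu_t$. Each profile of $\boldsymbol x^E$ is then the unique minimizer of the strictly convex function
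$$\sum_{t\in\mathcal T_v}\Big(\nu_tx_t+\frac1Tx_t\ln\frac{x_t}{h_v}\Big)$$
over the capped profiles in $\mathcal X_v$. If $\nu_t\le\nu_{t'}$ and $x_t<x_{t'}$, exchanging these two entries gives a second minimizer. This is impossible. □

### 4.2. Proof of the Performance Guarantee

Write $\boldsymbol x=\boldsymbol x^E$, and rescale energy so that $6\omega=1$.

**Groups.** For integers $j,a\ge0$, group $g=(j,a)$ contains the types with
$$2^j\le\ell_v<2^{j+1},\qquad a2^j<s_v\le(a+1)2^j .$$
Their windows lie in $J_g=(a2^j,(a+3)2^j]$. We keep only nonempty groups. Then $|J_g|\le3L$, and each period belongs to at most $D=3\log_2(4L)$ of the intervals $J_g$.

Any schedule must serve group $g$ within $J_g$. Hence
$$M:=\max_g\sum_{v\in g}h_v\tilde z_v\le3P^*(\tilde{\boldsymbol z}).\tag{2}$$
It follows that $\mathbb EM\le1/2$ and $\mathbb P(M>1)\le1/2$.

Call a type *exceptional* if $h_v>1$, and let $\lambda_0$ be the total rate of these types. Then $e^{-\lambda_0}\ge1/2$. Considering the event that exactly one exceptional vehicle arrives gives
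$$\tfrac12\ge\mathbb EM\ge e^{-\lambda_0}\sum_{v:h_v>1}\lambda_vh_v .$$
Because of the cap, exceptional types add at most $2$ to the expected peak. We remove them, along with any groups that become empty.

Let $H_g=\sum_{v\in g}h_v\tilde z_v$, and define $\theta_g$ by $e^{-\theta_g}=\mathbb P(H_g>1)$. By independence, $\prod_g(1-e^{-\theta_g})\ge1/2$. Together with $\mathbb EM\le 1/2$, this gives
$$\theta_g\ge\ln2,\qquad\sum_ge^{-\theta_g}\le1,\qquad\sum_{v\in g}2\lambda_vh_v\le1 .\tag{3}$$

The next lemma turns one tail probability into an exponential moment. It uses a stopping argument of the kind due to Hoffmann-Jørgensen (1974).

**Lemma 2.** *If $\ln2\le\theta\le\theta_g$, then $\sum_{v\in g}\lambda_v(e^{\theta h_v/4}-1)\le3\theta$.*

*Proof.* View $H_g$ as the value at time one of a compound Poisson process with jumps at most one. Restart the process each time it has gained more than one since the last restart. Each such gain is at most two, so $H_g>2n$ requires $n$ restarts by time one. The strong Markov property gives $\mathbb P(H_g>2n)\le e^{-n\theta}$. Therefore
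$$\mathbb Ee^{\theta H_g/4}\le\sum_{n\ge0}e^{\theta(n+1)/2}e^{-n\theta}\le4e^{\theta/2}\le e^{3\theta}.$$
The logarithm of the left side is the sum in the statement. □

Alignment lets us replace a maximum over all periods by a maximum over few vectors.

**Lemma 3.** *Restrict attention to a set of types contained in $n\ge1$ groups. There are at most $24n^4$ vectors $\boldsymbol y$ such that each vector $(x_{v,t})_v$ is bounded above by one of them. Each $\boldsymbol y$ is supported on at most $D$ groups and satisfies*
$$0\le y_v\le2h_v,\qquad\sum_v\lambda_vy_v\le4.\tag{4}$$

*Proof.* With the convention $\max\emptyset=0$, define
$$\phi^1_v(t)=2h_v\mathbf 1\{s_v\le t\},\qquad\phi^2_v(t)=2h_v\mathbf 1\{t\le\tau_v\},\qquad\phi^3_v(t)=\max\{x_{v,t'}:t'\in\mathcal T_v,\ \nu_{t'}\ge\nu_t\}.$$
Alignment gives $x_{v,t}=\min_i\phi^i_v(t)$. For each $i$, the vectors $\boldsymbol\phi^i(t)$, $t\in[T]$, are totally ordered componentwise. By (3), the three sums $\sum_v\lambda_v\phi^i_v(t)$ lie in $[0,n]$.

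Put two periods in the same cell if the three sums have the same integer parts and the periods belong to the same intervals $J_g$ among the $n$ groups. There are at most $(n+1)^3(2n+1)\le24n^4$ cells. For a cell $Q$, let $y_v=\max_{t\in Q}x_{v,t}$. This vector is supported on at most $D$ groups. For any $t_0\in Q$,
$$y_v\le x_{v,t_0}+\sum_{i=1}^3\Big(\max_{t\in Q}\phi^i_v(t)-\phi^i_v(t_0)\Big).$$
For each $i$, a single period attains the maximum for all $v$. Multiplying by $\lambda_v$ and summing therefore gives $\sum_v\lambda_vy_v\le1+3$. □

Given $\theta\ge\ln2$ and $\sigma\ge3$, call type $v$ *light* if $\theta h_v\le\sigma$, and *heavy* otherwise. Put $B=4\sigma/\ln\sigma$.

**Lemma 4.** *Let $\boldsymbol y$ satisfy (4). Suppose that either (i) $\boldsymbol y$ is supported on light types, or (ii) $\sigma=8\ln D$ and $\boldsymbol y$ is supported on at most $D$ groups, all with $\theta_g\ge\theta$. Then*
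$$\ln\mathbb E\exp\Big(\frac\theta B\sum_vy_v\tilde z_v\Big)\le4\theta .$$

*Proof.* The left side equals $\sum_v\lambda_v(e^{\theta y_v/B}-1)$. For a light type, $\theta y_v/B\le\ln\sigma$. Convexity then gives
$$e^{\theta y_v/B}-1\le\frac{\sigma}{\ln\sigma}\cdot\frac{\theta y_v}B=\frac{\theta y_v}4 .$$
Light types thus contribute at most $\theta$.

In case (ii), $D\ge6$, so $B\ge16$. For a heavy type,
$$e^{\theta y_v/B}-1\le e^{\theta h_v/8}-1\le e^{-\theta h_v/8}(e^{\theta h_v/4}-1)\le\frac{e^{\theta h_v/4}-1}D .$$
By Lemma 2, the heavy types of each group contribute at most $3\theta/D$. □

*Proof of Theorem 1.* Take $\sigma=8\ln D$ and $\kappa=\lceil\log_2\log_2(4L)\rceil$. For each $\theta=2^i\ln2$ with $0\le i<\kappa$, form the class of groups with $\theta\le\theta_g<2\theta$.

By (3), this class has at most $e^{2\theta}$ groups. Lemma 3 gives at most $24e^{8\theta}\le e^{13\theta}$ dominating vectors. By Lemma 4 and (1) with $\mu=B/\theta$, the class has expected peak at most $17B$.

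The remaining groups satisfy $e^{-\theta_g}\le1/(4L)$. Let $Y_t$ be their load in period $t$, and let $\theta(t)$ be the smallest $\theta_g$ among those with $t\in J_g$. Periods with no such group have $Y_t=0$ and can be ignored. Lemma 4 and Markov's inequality give
$$\mathbb P\big(Y_t>B(4+w)\big)\le e^{-w\theta(t)},\qquad w\ge0 .$$
Since $\theta(t)\ge1$, we have $\mathbb E(Y_t-6B)^+\le Be^{-2\theta(t)}$. Also,
$$\sum_te^{-2\theta(t)}\le\sum_g3Le^{-2\theta_g}\le1 .$$
Hence $\mathbb E\max_tY_t\le7B$.

In total, the expected peak is at most $2+(17\kappa+7)B=O(\Lambda(\ln L))$. □

**Remark 1.** The proof applies to every aligned menu that satisfies the caps and has mean loads at most $6\omega$. Suppose that $T\ge2L$ and that arrival rates are invariant under shifting a window within $[T]$. The average-rate menu $x_{v,t}=h_v$ then has mean loads at most $2\sum_v\lambda_vu_v/T\le2\omega$. It therefore has the guarantee of Theorem 1 without using the arrival rates.

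## 5. Adaptive Policies with Limited Revisions

**Theorem 2.** *Let $r\ge0$ and $n=\ln T/\ln(r+2)$. Consider $T$-period instances with $C=\infty$, a constant energy price, and a nonbinding speed limit.*

*(i) Some such instance has $\pi^{(r)}\ge\Omega(\Lambda(n))\,\pi^A$.*

*(ii) Every such instance has $\pi^{(r)}\le O(\Lambda(n))\,\pi^W$.*

Taking $r=0$ shows that Theorem 1 is tight. If $r\le\exp((\ln T)^{1-\epsilon})$ for a fixed $\epsilon>0$, then $\Lambda(n)$ still has the order of $\Lambda(\ln T)$. In the worst case, that many revisions improve on ECP-A only by a factor depending on $\epsilon$.

*Proof of Theorem 2(i).* Set $d=1$ and $e_t=0$.

**The instance.** Fix an integer $S\ge4$, and let
$$k=\lceil\log_2S\rceil,\qquad m=S2^S,\qquad n_0=S+\lceil\log_2(r+1)\rceil .$$
For $j\in[m]$, define
$$n_j=2^{\lceil j/2^S\rceil}n_0,\qquad b_j=2^{8kn_j},\qquad\lambda_j=\frac{kn_j}{S^2},\qquad h_j=\frac S{k2^Sn_j}.$$
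The parameters are constant on each of $S$ stages of $2^S$ levels. They satisfy
$$\lambda_jh_j=\frac1m,\qquad\sum_{j=1}^mn_jh_j=\frac{S^2}k=:2Y.$$

The horizon, of length $T_0=\prod_jb_j$, is the root of a tree of intervals. Each node at level $j-1$ is divided into $b_j$ equal children. Each node $I$ at level $j\ge1$ is the window of one type, with rate $\lambda_j$ and requirement $h_j|I|$.

Put $\psi_j=k2^Sn_j$. Summing a geometric series shows that level $j$ has at most $2^{16\psi_j}$ nodes. In particular,
$$\log_2T_0\le16k4^Sn_0\le32^S\log_2(r+2).\tag{5}$$

**An adaptive policy has bounded cost.** A Poisson variable with mean $\lambda$ is at least $a\ge\lambda$ with probability at most $(e\lambda/a)^a$. Fix $w\ge17$.

A given node $I$ at level $j$ has $h_j\tilde z_I\ge w$ with probability at most $(e/(mw))^{w/h_j}\le2^{-w\psi_j}$. The average of $h_j\tilde z_I$ over a given family of $b_j$ siblings is at least $w/m$ with probability at most $(e/w)^{wb_j\lambda_j}\le2^{-w\psi_j}$. Here we used $b_j\ge S^22^S$.

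Since $2m\le2^{\psi_j}$, the probability that any of these events occurs is at most
$$\sum_j2\cdot2^{(16-w)\psi_j}\le2^{17-w}.$$
If none occurs, each node $J$ has demand at most $(w+m\cdot w/m)|J|=2w|J|$. The same holds for any interval, by decomposing it into maximal nodes. By (F1), $\omega\le2(17+1/\ln2)\le37$. By (F2), $\pi^A\le37e$.

**Weights on the periods.** We bound the peak of a policy with $r$ revisions from below by a weighted average of its loads. The weights form a multiplicative cascade.

Call a node at level $j$ *full* if exactly $n_j$ vehicles of its type arrive. This has probability
$$p_j\ge e^{-\lambda_j}(\lambda_j/n_j)^{n_j}\ge(eS^2)^{-n_j}\ge2^{-3kn_j}.$$
With $\varepsilon=2^{-10n_0}$, it follows that $1/(b_jp_j)\le\varepsilon^2$.

The variables $\xi_I=\mathbf 1\{I\text{ is full}\}/p_j$ are independent and have mean one. Define:

- $a_I$, the product of $\xi$ over $I$ and its ancestors other than the root;
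- $w_I(t)$, for $t\in I$, the product of $\xi$ over the nodes strictly below $I$ that contain $t$;
- $W_I$, the average of $w_I(t)$ over $t\in I$;
- $Z_j$, the average of $a_I$ over the nodes at level $j$.

For a child $I'$ of $I$, independence gives $\mathbb EW_I^2\le1+\varepsilon^2\mathbb EW_{I'}^2$. Induction from the leaves gives $\mathbb EW_I^2\le1+2\varepsilon^2\le2$. Moreover, $Z_m=W_{\rm root}$, and $Z_j$ is the conditional expectation of $Z_m$ given the first $j$ levels. Hence
$$\mathbb E|Z_j-1|\le2\varepsilon .\tag{6}$$

**A vehicle cannot avoid the weights.** Fix a policy with $r$ revisions, and let $G$ be the event that its peak is at most $Y$. Fix a node $I$ at level $j$ and condition on $a_I>0$. Let $y(t)$ be the realized profile of one of its $n_j$ vehicles, and put
$$\delta=\frac1{|I|}\sum_{t\in I}y(t)\big(w_I(t)-1\big).$$
We claim that
$$\mathbb E\big[|\delta|\mathbf 1_G\mid a_I>0\big]\le5Y\varepsilon\sqrt{r+1}.\tag{7}$$

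If $j=m$, then $\delta=0$. Otherwise write $b=b_{j+1}$ and $p=p_{j+1}$. On each child $I'$, let $\hat y$ be the plan in force just before $I'$ begins, truncated at $Y$. On the first child, let $\hat y=0$. Set
$$M_{I'}=\frac1{|I|}\sum_{t\in I'}\hat y(t)\big(w_I(t)-1\big),\qquad U_{I'}=\frac Yb\big(\xi_{I'}W_{I'}+1\big).$$
Then $|M_{I'}|\le U_{I'}$ and $\mathbb E\sum_{I'}U_{I'}^2\le5Y^2/(bp)\le5Y^2\varepsilon^2$.

Reveal first all nodes not strictly below $I$, and then the subtrees of the children from left to right. The values of $\hat y$ on $I'$ are determined before the subtree of $I'$ is revealed. Thus the $M_{I'}$ are martingale differences, and $\mathbb E|\sum M_{I'}|\le\sqrt5\,Y\varepsilon$.

On $G$, the profiles $y$ and $\hat y$ differ only on the first child and on the at most $r$ children in which a revision occurs. They differ there by at most $Y$. The Cauchy–Schwarz inequality gives
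$$\Big|\delta-\sum M_{I'}\Big|\mathbf 1_G\le\Big((r+1)\sum U_{I'}^2\Big)^{1/2}.$$
Taking expectations proves (7).

**Conclusion.** Let $F_t$ be the load of the policy. Since $w_{\rm root}(t)=a_Iw_I(t)$ for $t\in I$, summing over vehicles gives
$$\frac1{T_0}\sum_tw_{\rm root}(t)F_t=\sum_jn_jh_jZ_j+R,\qquad R=\sum_I\frac{|I|}{T_0}\,a_I\sum_{\text{vehicles at }I}\delta .$$
The variable $a_I$ has mean one and a single nonzero value. Also, $\sum_jn_j\le2\cdot4^Sn_0\le2^{3n_0}$ and $\sqrt{r+1}\le2^{n_0}$. By (7), $\mathbb E|R|\mathbf 1_G\le5Y2^{-6n_0}$.

On $G$, the weighted average is at most $YZ_m$. As $\sum_jn_jh_j=2Y$, on $G$ we have
$$Y\le\sum_jn_jh_j|Z_j-1|+Y|Z_m-1|+|R|.$$
By (6), $\mathbb P(G)\le6\varepsilon+5\cdot2^{-6n_0}\le1/2$. Therefore $\pi^{(r)}\ge Y/2=S^2/(4k)$.

If $n<32^4$, the assertion is trivial. Otherwise choose the largest $S$ with $32^S\le n$. By (5), $T_0\le T$, and we append empty periods. Then $S^2/k=\Theta(\Lambda(n))$. □

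## 6. Time-of-Use Prices and Limited Chargers

### 6.1. The Uncapacitated Case with Varying Prices

With varying prices, an adaptive policy can reserve the expensive periods for the rare occasions when the cheap ones are crowded. The next theorem gives the order of this additional advantage.

**Theorem 3.** *Over $T$-period instances with $C=\infty$ and price spread at most $\rho$, the suprema of $\pi^*/\pi^A$ and of $\pi^*/\pi^W$ are both*
$$\Theta\Big(\Lambda(\ln T)+\min\Big\{\rho,\frac{\ln T}{\ln\ln T}\Big\}\Big).$$

### 6.2. The Capacitated Case

Limiting the number of chargers only removes customers, but it makes the admitted customers dependent. This can increase the value of adaptivity sharply.

**Theorem 4.** *Over $T$-period instances with a constant energy price and any finite $C$, the suprema of $\pi^*/\pi^A$ and of $\pi^*/\pi^W$ are both $\Theta(\ln T)$. This holds for every rule that breaks ties among simultaneous arrivals. The average-rate menu attains the upper bound.*

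The lower bound uses a large station in which most customers occupy a charger while requesting negligible energy.

## 7. Conclusions and Future Work

We have determined the worst-case order of the loss from menu-based charging under Poisson arrivals. With ample chargers and a bounded price spread, the loss grows very slowly, and one ECP attains its optimal order. A wide price spread or heavy blocking can make the loss nearly logarithmic or logarithmic, respectively.

These are asymptotic worst-case statements. We have not optimized the constants, and the bounds do not predict the percentage saving on a 96-period instance. Theorem 2(ii) does not cover binding speed limits, and Theorem 4 does not give the dependence on a fixed $C$. It would be useful to know how much blocking the guarantee of Theorem 1 can tolerate.

## Appendix A: Proofs

### Proof of Theorem 2(ii)

All policies pay the same energy charge, so it suffices to bound the peak. Let $m=1+\lfloor\log_2T\rfloor$ and, for $r\ge4$, $\beta=\lfloor\log_2r\rfloor-1$. If $r<4$ or $\beta<m^{3/4}$, then $\Lambda(\ln T)=O(\Lambda(n))$ and Theorem 1 applies. Otherwise put $N=1+\lceil m/\beta\rceil$. Then
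$$N=O(1+n),\qquad N\ln(2m)=O(\beta).\tag{8}$$

**Reduction.** Shrink each window to a dyadic interval $(a2^j,(a+1)2^j]$ of at least a quarter of its length. If a shrunken window lies in an interval $J$, the original lies in the concentric interval of length $7|J|$. By (F1), $\omega$ increases by a factor of at most $7$.

We give a policy for the new instance with at most $2^\beta\le r-1$ revisions. One further revision, at the start of the shrunken window, implements it in the original instance.

Apply the normalization and notation of §4.2 to the new instance. Each group now consists of the types sharing one dyadic window. We divide the vehicles into streams, serve them separately, and add their peaks.

Exceptional types follow the menu $\boldsymbol x^E$ and contribute at most $2$. By (3), at most $2^\beta$ groups have $\theta_g<\beta\ln2$. Serve them by (F2), always planning as if no more vehicles will arrive. This takes at most $2^\beta$ revisions and contributes $O(1)$.

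Divide the other groups into classes $\theta\le\theta_g<2\theta$, where $\theta=2^i\beta\ln2$ and $0\le i\le\lceil\log_2N\rceil$. Omit the upper limit for the last class. Each class has at most $e^{2\theta}$ groups. For the last class, this holds because $\theta\ge\ln T$ and there are at most $2T$ dyadic intervals.

Fix a class and take $\sigma=16\ln N$. Its light types follow the menu. By Lemma 3, Lemma 4(i), and (1), they contribute $O(\sigma/\ln\sigma)$. We show that its heavy types can be served with expected peak $O(1)$. Summing over the classes then gives $O(\Lambda(N))$, as required.

**Serving the heavy types.** Divide the $m$ dyadic lengths into at most $N$ *bands* of at most $\beta$ consecutive lengths. Fix a band, and consider only the heavy types of the class whose lengths lie in it. Let $R(t)$ be their mean load under the menu.

For a dyadic interval $J\subseteq[T]$ with length in the band, let $A_J$ be its demand. If $J$ has the shortest length in the band, put $\bar A_J=A_J$, and call $J$ *ready* from its first period. Otherwise let $J^+$ be its right half, put $\bar A_J=A_J-A_{J^+}$, and call $J$ ready from the first period of $J^+$. In both cases $\bar A_J$ is known once $J$ is ready. Define
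$$X_J=(\bar A_J-2\mathbb E\bar A_J)^+,\qquad F(t)=\max\{4X_J/|J|:J\ni t,\ J\text{ is ready at }t\}.$$
Serve the band by earliest deadline first, with capacity $2R(t)+F(t)$.

To check feasibility, let $J=J_0\supset\dots\supset J_k$ be successive right halves, ending at the shortest length. Then
$$A_J\le2\mathbb EA_J+\sum_{i=0}^kX_{J_i},\qquad\mathbb EA_J\le\sum_{t\in J}R(t).$$
For $i\le k-2$, the sum of $F$ over $J_{i+1}\setminus J_{i+2}$ is at least $X_{J_i}$. Its sum over $J_k$ is at least $\max\{2X_{J_{k-1}},4X_{J_k}\}\ge X_{J_{k-1}}+X_{J_k}$, where $X_{J_{-1}}=0$. Thus $J$ has capacity at least $A_J$. Decomposing an arbitrary interval into maximal dyadic intervals of the band verifies the condition of (F1).

Arrivals and changes in $F$ occur only at the starts of shortest intervals. At these times, replan each vehicle for the coming shortest interval and place any remainder in its last period. This takes at most $2^\beta$ revisions.

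**The expected peak.** A type counted in $\bar A_J$ has window length $2^{-a}|J|$ for some $a\ge0$. Put $w_v=2^{-a}\theta h_v/8$. Then
$$\ln\mathbb E\exp\frac{\theta(\bar A_J-2\mathbb E\bar A_J)}{8|J|}=\sum_v\lambda_v(e^{w_v}-1-2w_v).$$
Terms with $w_v\le1$ are nonpositive. Any other term has
$$\theta h_v/8>\max\{2^a,\sigma/8\}\ge2^{a-1}+\ln N,$$
so it is at most $\lambda_v(e^{\theta h_v/4}-1)e^{-2^{a-1}}/N$. There are at most $2^a$ groups for each $a$. By Lemma 2, the sum is at most
$$\frac{3\theta}N\sum_{a\ge0}2^ae^{-2^{a-1}}\le\frac{7\theta}N .$$

Consequently, $\bar F(t)=\max_{J\ni t}4X_J/|J|$ satisfies $\mathbb Ee^{\theta\bar F(t)/32}\le2me^{7\theta/N}$. Let $\Phi(t)$ be the sum of $\bar F(t)$ over the bands. Their independence and (8) give $\mathbb Ee^{\theta\Phi(t)/32}\le e^{O(\theta)}$.

The variable $X_J$ vanishes unless $J$ contains a window of the class. At most $me^{2\theta}$ dyadic intervals do so. Hence there are at most $2me^{2\theta}+1=e^{O(\theta)}$ distinct random variables $\Phi(t)$. By (1), $\mathbb E\max_t\Phi(t)=O(1)$. Finally, the mean loads $R(t)$ sum to at most one over the bands. □

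### Proof of Theorem 3

**Upper bound.** By Theorem 1, it suffices to prove $\pi^*\le O(\ln T/\ln\ln T)\,\pi^W$ for arbitrary prices.

Let $\boldsymbol y(\boldsymbol z)$ be a schedule of minimum cost for $\boldsymbol z$. Let $Q(\boldsymbol z)$ be its peak and $m=\mathbb EQ(\tilde{\boldsymbol z})$. Write $\tilde{\boldsymbol z}^v$ for $\tilde{\boldsymbol z}$ with one extra vehicle of type $v$, and let $a_v$ be a median of $Q(\tilde{\boldsymbol z}^v)$. Define a menu by
$$x_{v,t}=\mathbb E\big[y_{v,t}(\tilde{\boldsymbol z}^v)\mid Q(\tilde{\boldsymbol z}^v)\le a_v\big].$$
Then $x_{v,t}\le a_v$. The Poisson identity $\lambda_v\mathbb E\varphi(\tilde{\boldsymbol z}^v)=\mathbb E[\tilde z_v\varphi(\tilde{\boldsymbol z})]$ gives $\lambda_vx_{v,t}\le2\mathbb E[\tilde z_vy_{v,t}(\tilde{\boldsymbol z})]$. The menu therefore pays at most twice the clairvoyant's expected energy charge, and its mean loads are at most $2m$.

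Let $N_a=\sum_{v:a_v\ge a}\tilde z_v$, and let $\bar\lambda_a$ be its mean. The same identity and the Cauchy–Schwarz inequality give
$$\bar\lambda_a/2\le\mathbb E[N_a\mathbf 1\{Q\ge a\}]\le\big((\bar\lambda_a+\bar\lambda_a^2)\,\mathbb P(Q\ge a)\big)^{1/2}.$$
For $a\ge8m$, Markov's inequality gives $\mathbb P(Q\ge a)\le1/8$. It follows that $\bar\lambda_a\le1$, and then that $\bar\lambda_a\le8\mathbb P(Q\ge a)$. Types with $a_v\ge8m$ thus contribute to the expected peak at most
$$\sum_{v:a_v\ge8m}\lambda_va_v=8m\bar\lambda_{8m}+\int_{8m}^\infty\bar\lambda_a\,da\le16m .$$

Let $Y_t$ be the load of the other types, and take $\mu=8m/\ln\ln T$. Convexity gives $\ln\mathbb Ee^{Y_t/\mu}\le(\ln T)/4$. By (1), $\mathbb E\max_tY_t\le10m\ln T/\ln\ln T$.

**Lower bound.** Theorem 2(i) gives the term $\Lambda(\ln T)$. For the other term, let
$$g=\Big\lfloor\min\Big\{\rho,\frac{\ln T}{8\ln\ln T}\Big\}\Big\rfloor .$$
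We may assume $g\ge2$. Let $\ell=\lfloor\sqrt T\rfloor$. Then $g^{2g}\le T^{1/4}$ and $\ell/2\ge eg^{2g}$.

Take $d=K=1$ and $\ell$ disjoint windows of length $\ell$. Each has one type, with requirement one and rate $1/g$. The first period of each window has price $g/\ell$. All other periods have price $g^2/\ell$.

An adaptive policy charges a lone vehicle in the cheap period, and spreads the vehicles evenly over their window if there are several. Its expected peak is at most $2$. Since $\mathbb E[\tilde z_v\mathbf 1\{\tilde z_v\ge2\}]\le1/g^2$, its expected energy charge is also at most $2$.

Now fix a menu. If at least half of the types take at least half of their energy at the high price, the expected energy charge is at least $g/4$. Otherwise, at least $\ell/2$ types take at least half of their energy in the cheap period. Each of them has exactly $g$ arrivals with probability at least $1/(eg^{2g})$, independently. The expected peak is then at least $(1-1/e)g/2\ge g/4$. In both cases, $\pi^*/\pi^A\ge g/16$. □

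### Proof of Theorem 4

Inequality (2) holds on every sample path. The average-rate menu therefore has peak at most $DM\le3DP^*(\tilde{\boldsymbol z})$, which gives the upper bound.

For the lower bound, take $d=1$, $e_t=0$, and a nonbinding speed limit. Fix $k\ge1$ and let $n=2^{k+1}$. The horizon consists of $n$ *rounds* followed by $n$ *blocks*, each of $k+1$ periods.

For $j\in[k]$, partition the blocks into runs of $2^{j+1}$, called *nodes* of level $j$. The window of such a node starts in period $j+1$ of its first block and ends with its last block. Write $|I|$ for the number of periods in the blocks of node $I$.

Let $\mu$ be large, and set $C=\lfloor\mu-a\sqrt\mu\rfloor$, where a standard normal variable exceeds $a$ with probability $1/n$. There are four kinds of types.

- *Gates* arrive at rate $\mu$ in the first period of each round and stay to the end of that round.
- *Holders* arrive at rate $k$ in period $j+1$ of round $i$. They leave just before the window of the level-$j$ node containing block $i$ starts.
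- *Fillers* arrive at rate $2\mu$ in the first period of each block and stay to the end of the horizon.
- *Charging customers* of node $I$ arrive at rate $2\mu$. They have the window of $I$ and require $|I|/k$.

The first three kinds require no energy. By continuity, sufficiently small positive requirements would also work. At most one type arrives in any period, so the rule for breaking ties is irrelevant.

Let $\mu\to\infty$ with $k$ fixed. Except with probability $e^{-\Omega(\mu)}$, each type of rate $2\mu$ fills all free chargers. The exceptional event does not affect the limiting costs, because every peak is at most $C\max_vu_v$. Outside it, the charging customers of a node take exactly the chargers vacated by its holders.

The total number of holder arrivals has a fixed Poisson law, whereas the gate counts fluctuate on the scale $\sqrt\mu$. By the central limit theorem, in the limit each round is either *open*, admitting all its holders, or *closed*, admitting none. Rounds are open with probability $1/n$, independently of each other and of the holder arrivals. Outside the exceptional event, peaks are bounded by a fixed multiple of the number of holder arrivals. Expected costs therefore converge to those of this limit model, uniformly over menus.

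Consider a customer of node $I$ who replaces a holder from round $i$. An adaptive policy charges this customer evenly over the part of the window in the half of $I$ that does not contain block $i$. This part has at least $|I|/4$ periods, so the rate is at most $4/k$. For fixed $i$, the $k$ parts are disjoint. If $N_1,\dots,N_k$ are independent Poisson variables with mean $k$, the limiting expected peak is at most
$$n\cdot\frac1n\cdot\frac4k\,\mathbb E\max_jN_j\le\frac4k\Big(k+\Big(\sum_j\operatorname{Var}N_j\Big)^{1/2}\Big)=8 .$$

Now fix a menu. Round $i$ is the only open round with probability at least $1/(en)$. On this event, the peak is at least the average load over block $i$. Summing over $i$, the limiting expected peak is at least
$$\frac1{en}\sum_{i=1}^n\frac1{k+1}\sum_{t\in\text{block }i}\ \sum_{I\ni t}k\,x_{I,t}=\frac1{en(k+1)}\sum_I|I|=\frac ke .$$
Hence $\pi^*/\pi^A\ge k/(9e)$ for large $\mu$. The instance uses $2^{k+2}(k+1)$ periods, so we may take $k=\Omega(\ln T)$. □
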